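# The Target Error of Hard-Margin Gaussian One-Class Support Vector Classification Can Decay as Slowly as 2/ln L

Claude

*Autonomous unpublished manuscript*

**Abstract.** The OneClassMaxMinOver (OMMO) algorithm of Labusch, Timm and Martinetz converges to the hard-margin one-class support vector machine (SVM) and eventually stores only support vectors. We show that, for a Gaussian kernel of fixed width, this limit can be far from sparse and can generalise very slowly. For $L$ uniform samples from a circle in the plane, the SVM has, in probability, $(2+o(1))L/\ln L$ support vectors and rejects a fraction $(2+o(1))/\ln L$ of the target class. OMMO tends to this error, but stays at $\mathcal O(1/\ln^2L)$ for its first $\exp(L/\ln^6L)$ iterations. If the threshold of the SVM is lowered by $\gamma\le1/2$, the expected target error is $\mathcal O(\ln^{d-1}(1/\gamma)/L)$, uniformly over distributions on a fixed ball in fixed dimension $d$. For $d\ge2$ and small $\gamma\ge\exp(-L^{1/(d-1)})$, this bound is optimal up to a factor of order $(\ln\ln(1/\gamma))^{d-1}$.

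## 1 Introduction

A one-class classifier is trained on samples of a target class and should accept further samples of that class. The probability that it rejects one is its *target error*. The hard-margin one-class SVM accepts all $L$ training samples, so one may expect its target error to fall quickly with $L$.

Labusch, Timm and Martinetz [1] compute this SVM with OMMO, a short algorithm that learns and forgets samples by changing integer counters. They prove that it converges to the maximum margin solution and that only support vectors remain in the end. They leave bounds on the target error for future work.

It is natural to hope that a large margin, a smooth kernel and a low input dimension would yield few support vectors and a polynomially small target error. We show that they do not. The counterexample is the uniform distribution on a circle. We determine both quantities asymptotically, and the leading constants depend neither on the radius nor on the kernel width.

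The standard remedy is to lower the decision threshold by a tolerance $\gamma$. For bounded data in fixed dimension $d$, we show that the dependence on $\gamma$ is governed by $\ln^{d-1}(1/\gamma)$. The exponent is $d-1$ because the support vectors lie on a hypersurface of bounded complexity.

## 2 Previous Work

The one-class SVM is due to Tax and Duin [2] and Schölkopf et al. [3]. For a feature map $\phi$, its hard-margin version is

$$w_*=\arg\max_{\|w\|=1}\min_i\,\langle w,\phi(x_i)\rangle ,\qquad \rho_*=\min_i\,\langle w_*,\phi(x_i)\rangle . \tag{1}$$

Tax and Duin estimate the target error by the fraction of support vectors, which leaves open how large this fraction is. Schölkopf et al. bound the error at the threshold $\rho_*-\gamma$ by $1/(\gamma^2L)$, up to logarithms; see [4] for recent margin bounds in the two-class case. For the Gaussian kernel on a bounded subset of $\mathbb R^d$, covering numbers [5] or a truncated Taylor series give bounds that are polylogarithmic in $1/\gamma$, with exponents $d+1$ and $d$ respectively. We obtain the exponent $d-1$ through a core-set in the sense of [6], and show that it cannot be lowered.

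Vert and Vert [7] prove consistency for a soft margin and a shrinking kernel width. In two-class problems, many support vectors are known to arise from label noise [8] and from high dimension [9]. Our example has neither. To our knowledge, no lower bound of logarithmic order was known for the target error of (1) with a fixed Gaussian kernel and bounded data in fixed dimension.

We borrow several tools. Polyanskiy and Wu [10] count zeros of analytic functions to bound the support of mixture estimators on the line. Our Proposition 3 follows this idea, and the case $d=1$ of Theorem 3 is an analogue of their result. Proposition 1 is a simple case of the theory of Garatti and Campi [11]. Positive quadrature on scattered and on random nodes is studied in [12–14]. These results give the order of the degree in Proposition 4, but we need its leading constant and therefore include a proof.

## 3 The Target Error on a Circle

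Throughout, $K(x,y)=\langle\phi(x),\phi(y)\rangle=\exp(-\|x-y\|^2/2\sigma^2)$, and $x_1,\dots,x_L\in\mathbb R^d$ are independent samples from a distribution $P$.

Let $z=\sum_i\alpha_i\phi(x_i)$ be the point of least norm in the convex hull of the $\phi(x_i)$. Then $\rho_*=\|z\|\le1$ and $w_*=z/\rho_*$. Put

$$\mu=\sum_i\alpha_i\delta_{x_i},\qquad g(x)=\langle z,\phi(x)\rangle-\|z\|^2 .$$

Within the hull, $z$ is characterised by $g(x_i)\ge0$ for all $i$, and equality holds whenever $\alpha_i>0$. The target error with tolerance $\gamma\ge0$ is

$$\mathrm{err}_\gamma=P\{x:\langle w_*,\phi(x)\rangle<\rho_*-\gamma\}=P\{g<-\gamma\rho_*\}.$$

Distinct samples have linearly independent features, and then the $\alpha_i$ are unique. Support vectors can be counted as $s=\#\{i:\alpha_i>0\}$ or, as in [1], as $\bar s=\#\{i:g(x_i)=0\}\ge s$.

We write $\Lambda=L/\ln L$. An event holds *with high probability* (w.h.p.) if, for some $c>0$, it fails with probability at most $L^{-c}$ for all large $L$. Constants may depend on $d$, $\sigma$, the radius of the support, and a fixed accuracy $\eta$. For the uniform distribution on a circle we prove the following:

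- Both $s$ and $\bar s$ are asymptotic to $2\Lambda$, and $\mathrm{err}_0$ is asymptotic to $2/\ln L$ (Section 3.2).
- OMMO needs a nearly exponential number of iterations to approach this error (Section 3.3).

### 3.1 Support Vectors and Quadrature

**Proposition 1.** *If $P$ has no atoms, then $|\mathrm{err}_0-s/L|\le2L^{-1/3}$ w.h.p.*

*Proof.* Let $m_k(A)$ be the probability that the solution for $k$ samples has $k$ positive coefficients and a target error in $A$. A given set of $k$ samples equals $\{x_i:\alpha_i>0\}$ exactly if its own solution has only positive coefficients and accepts all other samples. Hence

$$\Pr(s=k,\ \mathrm{err}_0\in A)=\int_Af_L\,dm_k,\qquad f_L(v)=\binom Lk(1-v)^{L-k}.$$

In particular, $\int f_{L'}\,dm_k\le1$ for every $L'\ge k$. Let $\delta=L^{-1/3}$ and $j=\lfloor\delta L\rfloor$. If $0\le v\le k/L-2\delta$, then $k/(L+j)\ge v+\delta$, and

$$f_L(v)\le\Big(\frac{1-k/(L+j)}{1-v}\Big)^jf_{L+j}(v)\le(1-\delta)^jf_{L+j}(v).$$

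If $k/L+2\delta\le v\le1$, then $k<L-j$ and $k/(L-j)\le v-\delta$, and

$$f_L(v)\le\Big(\frac{1-v}{1-k/(L-j)}\Big)^jf_{L-j}(v)\le(1-\delta)^jf_{L-j}(v).$$

Integrating and summing over $k$ bounds the failure probability by $2L(1-\delta)^j$. □

Now let $P$ be uniform on a sphere of radius $r$ in $\mathbb R^d$, $d\ge2$. We identify it with the unit sphere and its uniform distribution $u$, so that $K(x,y)=e^{\kappa(x^Ty-1)}$ with $\kappa=r^2/\sigma^2$. Since $K\ge e^{-2\kappa}$, the margin is always at least $e^{-\kappa}$.

We use standard facts on spherical harmonics [15]. Let $Y_{k1},\dots,Y_{kH_k}$ be an $L^2(u)$-orthonormal basis of the harmonics of degree $k$. Then $\sum_jY_{kj}^2=H_k=\mathcal O(k^{d-2})$. The space $\Pi_n$ of polynomials of degree at most $n$ on the sphere has dimension of order $n^{d-1}$, and $\max q^2\le\|q\|_2^2\dim\Pi_n$ for $q\in\Pi_n$. By the Funk–Hecke formula, $K(x,y)=\sum_{k,j}\lambda_kY_{kj}(x)Y_{kj}(y)$, where

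$$\lambda_k=e^{-\kappa}\,\Gamma(d/2)\sum_{i\ge0}\frac{(\kappa/2)^{k+2i}}{i!\,\Gamma(k+i+d/2)},\qquad\text{so}\quad\lambda_k=e^{-k\ln k+\mathcal O(k)}\quad(k\ge1). \tag{2}$$

Define

$$a_k^2=\sum_j\Big(\int Y_{kj}\,d\mu\Big)^2\le H_k,\qquad A_n^2=\sum_{k=1}^na_k^2,\qquad E=\sum_{k\ge1}\lambda_ka_k^2 .$$

Then $\|z\|^2=\lambda_0+E$ and $\int g\,du=-E$. For $k\ge1$, the component of $g$ of degree $k$ is bounded by $\lambda_kH_k$. The Cauchy–Schwarz inequality and (2) give

$$\Big|\int p\,d(\mu-u)\Big|\le A_n\|p\|_2\quad(p\in\Pi_n),\qquad A_n^2\le E\,e^{n\ln n+\mathcal O(n)} . \tag{3}$$

We say that the samples *carry a quadrature of degree $m$* if some probability measure on them agrees with $u$ on $\Pi_m$.

For a unit vector $e$, let $Q_n$ be the orthogonal polynomial of degree $n$ for the law of $e^Tx$ under $u$, and let $\cos\vartheta_n$ be its largest zero. This is a Jacobi polynomial, so $n\vartheta_n$ tends to a positive limit [16, Thm. 8.1.2]. For $d=2$ we have $\vartheta_n=\pi/(2n)$.

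**Proposition 2.** *(a) If the samples carry a quadrature of degree $m$, then $E\le e^{-m\ln m+\mathcal O(m)}$.*

*(b) If a cap $\{x:e^Tx>\cos\vartheta_n-n^{-3}\}$ contains no sample, then $E\ge e^{-2n\ln n-\mathcal O(n)}$.*

*(c) For fixed $\eta\in(0,1)$, w.h.p. some cap of measure $(1-\eta)/\Lambda$ contains no sample.*

*Proof.* (a) The quadrature defines a point of the convex hull whose squared norm is at most $\lambda_0+\sum_{k>m}\lambda_kH_k$.

(b) We use the classical test polynomial of Gaussian quadrature. Let $q(x)$ be the multiple of $Q_n(e^Tx)/(e^Tx-\cos\vartheta_n)$ with $\|q\|_2=1$, and let

$$p(x)=(\cos\vartheta_n-n^{-3}-e^Tx)\,q(x)^2 .$$

Then $\int p\,d\mu\ge0$, while $\int p\,du=-n^{-3}$ by orthogonality. Since $\|p\|_2\le3\dim\Pi_n$, we get $A_{2n}\ge n^{-\mathcal O(1)}$. Now apply (3).

(c) Put $a=(1-\eta)/\Lambda$ and take of order $1/a$ disjoint caps of measure $a$. The number of empty ones has mean $L^{\eta-o(1)}$. Its variance is at most its mean, because $(1-2a)^L\le(1-a)^{2L}$. Chebyshev's inequality gives the claim. □

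The cap in (b) has angular radius $(1+o(1))\vartheta_n$.

### 3.2 Proof of the Rate

In the rest of Section 3 we have $d=2$. We write points of the circle as $y=e^{2\pi\mathrm i\theta}$ with $\theta\in\mathbb R/\mathbb Z$, so that $K(y,y')=\sum_{k\in\mathbb Z}\lambda_{|k|}(y/y')^k$. Lengths of arcs are measured in $\theta$.

The first step shows that a decision function with many zeros is very small.

**Proposition 3.** *Fix $\eta>0$. Let $f(y)=\sum_{k\in\mathbb Z}c_ky^k$ with $|c_k|\le\lambda_{|k|}$ for $k\neq0$. If $n$ is large and $f$ has at least $2(1+\eta)n$ distinct zeros on the circle, then $M=\max_{|y|=1}|f(y)|\le e^{-n\ln n+\mathcal O(n)}$.*

*Proof.* Let $j=\lfloor(1+\eta)n\rfloor$, choose zeros $\zeta_1,\dots,\zeta_{2j}$, and fix $\omega$ with $\omega^\eta>2\cdot16^{1+\eta}$. The function $f(y)\,y^j/\prod_i(y-\zeta_i)$ is holomorphic on $\mathbb C\setminus\{0\}$. On the unit circle its modulus is at least $4^{-j}|f|$. On the circles $|y|=\omega^{\pm1}$ its modulus is at most $\omega^j(\omega-1)^{-2j}|f|\le(4/\omega)^j|f|$. The maximum principle and $|c_k|\le M$ give

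$$M\le\Big(\frac{16}\omega\Big)^j\Big((2n+1)\,\omega^nM+2\sum_{k>n}\lambda_k\omega^k\Big).$$

The coefficient of $M$ on the right is at most $(2n+1)\omega2^{-n}$, which is below $1/2$ for large $n$. Now use (2). □

By Proposition 2(c), the samples leave a gap of length about $1/\Lambda$. The second step shows that they still carry a quadrature of degree almost $\Lambda$. The proof localises an argument with rotated equispaced nodes (cf. [17]) and uses an inequality of Logvinenko–Sereda type (cf. [18]).

**Proposition 4.** *For fixed $\eta\in(0,1/4)$, w.h.p. the samples carry a quadrature of degree $m=\lfloor(1-3\eta)\Lambda\rfloor$.*

*Proof.* Put $N=\lfloor(1-2\eta)\Lambda\rfloor$, $b=\sqrt{\ln L}/L$ and $w=(\ln L)^2/L$. Let $B$ be the union of the open gaps between neighbouring samples that are longer than $b$, and let $J_v=[v-w,v+w]$.

*Long gaps do not cluster.* We claim that w.h.p.

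$$|B\cap J_v|\le(1+\eta)/\Lambda\quad\text{for all }v. \tag{4}$$

The set $B\cap J_v$ consists of sample-free intervals, of which at most two have length $b$ or less. If (4) fails, then at most $j_0=\lceil2\sqrt{\ln L}\rceil+2$ of them already have total length above $(1+\eta)/\Lambda$. Shrink them to intervals with endpoints in $\mathbb Z/L$. This loses length at most $2j_0/L$ and leaves a sample-free set of measure at least $(1+\eta/2)/\Lambda$. There are at most $L\cdot\mathcal O(\ln^2L)^{2j_0}=L^{1+o(1)}$ possible such sets. Each is sample-free with probability at most $L^{-1-\eta/2}$, which proves (4).

Assume (4), and let $G_v$ be the set of $\theta$ for which $\theta+\mathbb Z/N$ misses $B\cap J_v$. This set has period $1/N$ and measure at least $1-N(1+\eta)/\Lambda\ge\eta$.

*Integration over periodic sets.* Let $G$ have period $1/N$ and measure at least $\eta$, and let $q$ be a real trigonometric polynomial of degree less than $N$. We claim that, with $c_\eta>0$ depending only on $\eta$,

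$$\int_Gq=|G|\int q,\qquad\int_G|q|\ge c_\eta\int|q| . \tag{5}$$

The identity holds because the indicator of $G$ has frequencies only in $N\mathbb Z$.

For the inequality, cut the circle into $N$ equal arcs $I$. By Markov's inequality, $|q|\le(2N/\eta)\int_{G\cap I}|q|$ on a subset of $I$ of measure at least $\eta/(2N)$. This subset contains 20 points at mutual distances at least $\eta/(80N)$. Lagrange interpolation at these points gives

$$\max_I|q|\le C_\eta N\int_{G\cap I}|q|+\frac{N^{-20}}{20!}\Big(N\int_I|q^{(20)}|+\int_I|q^{(21)}|\Big),$$

where the bracket bounds $\max_I|q^{(20)}|$. Divide by $N$, sum over $I$, and use Bernstein's inequality $\int|q'|\le2\pi N\int|q|$. The result is

$$\int|q|\le C_\eta\int_G|q|+\frac{(2\pi)^{20}(1+2\pi)}{20!}\int|q| .$$

The last coefficient is less than $1/2$, so (5) follows.

*Duality.* Let $p\in\Pi_m$ be nonnegative at the samples, and let $p_-$ be its negative part. In each gap $I$ we have $p_-\le\int_I|p'|$. Therefore

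$$\int_{B^c}p_-\le b\int|p'|\le2\pi mb\int|p|=o(1)\int|p| .$$

Let $\Phi\ge0$ be the Fejér kernel of degree $h=N-m-1$. It has integral one, and its mass outside $[-w,w]$ is at most $1/(2hw)=o(1)$. Apply (5) to $G_v$ and $q_v(\theta)=\Phi(\theta-v)p(\theta)$. Since $q_v=|q_v|-2(q_v)_-$ and $G_v\subseteq B^c\cup J_v^c$, we obtain

$$\int q_v\ge c_\eta\int|q_v|-\frac2\eta\int_{B^c}(q_v)_--\frac2\eta\int_{J_v^c}|q_v| .$$

Integration over $v$ gives $\int p\ge(c_\eta-o(1))\int|p|\ge0$ for large $L$, uniformly in $p$. By Farkas' lemma, integration on $\Pi_m$ is a nonnegative combination of the evaluations at the samples. Taking $p=1$ shows that the weights sum to one. □

A measure that nearly matches $n$ complex moments of $u$ has to satisfy $2n$ real conditions. The third step shows that random nodes need almost $2n$ weights to do so, and that these weights cannot be simple fractions.

**Proposition 5.** *Fix $\eta\in(0,1)$. Let $n=n(L)$ satisfy $L/\ln^3L\le n\le\Lambda$, and put $\varepsilon=L^{-\eta n}$. Call a probability measure $\nu$ flat if $|\int y^k\,d\nu|\le\varepsilon$ for $1\le k\le n$. Then w.h.p. no flat measure on the samples*

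*(a) has at most $(2-\eta)n$ atoms, or*

*(b) has all weights in $\mathbb Z/T$ for some positive integer $T\le\varepsilon^{-n/(2L)}$.*

*Proof.* Put $\Delta=\exp(-n\sqrt{\ln L})$. Call a tuple $(y_1,\dots,y_n)$ *separated* if $\prod_{j\ne i}|y_i-y_j|\ge\Delta$ for every $i$. The integral $C_0=\int|1-y|^{-1/2}du$ is finite. By Markov's inequality, the probability that some $n$ samples are not separated is at most

$$L\binom L{n-1}C_0^{\,n-1}\Delta^{1/2}=\exp\Big(\mathcal O(n\ln\ln L)-\tfrac12n\sqrt{\ln L}\Big).$$

So it suffices to consider separated tuples.

*Heavy atoms.* Let $\nu$ be a flat measure on the samples. Choose a complex polynomial $q$ of degree at most $n$ with $\|q\|_2=1$ that vanishes at the $n$ heaviest atoms, or at all atoms if there are fewer. Then $|q|^2\le n+1$ on the circle, and $\int|q|^2d\nu\ge1-(n+1)\varepsilon\ge1/2$. Hence $\nu$ has more than $n$ atoms, and the remaining ones weigh at least $1/(2n+2)$ in total. Each of the $n$ heaviest atoms therefore weighs at least $L^{-2}$.

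*The moments locate the heavy atoms.* This step is a quantitative form of uniqueness in Prony's method. For $c\in\mathbb C^{n+1}$, let $\mathcal Y(c)$ be the set of separated tuples that admit weights $\beta_i\ge L^{-2}$ with

$$\Big|\sum_{i=1}^n\beta_iy_i^k-c_k\Big|\le L\varepsilon\qquad(0\le k\le n).$$

We claim that, uniformly in $c$,

$$u^{\otimes n}(\mathcal Y(c))\le\varepsilon^{(1-o(1))n}. \tag{6}$$

Let $y,y'\in\mathcal Y(c)$. The moments of orders $-n,\dots,n$ of the two weighted tuples differ by at most $2L\varepsilon$. Integrate

$$\zeta\mapsto\zeta^{-n}\prod_j(\zeta-y_j')\prod_{j\ne i}(\zeta-y_j)$$

against their difference. The absolute values of its coefficients sum to at most $4^n$, and only the atom $y_i$ contributes. Thus

$$L^{-2}\Delta\prod_j|y_i-y_j'|\le2L\,4^n\varepsilon .$$

If $y'_l$ is nearest to $y_i$, then $|y_i-y_j'|\ge|y_l'-y_j'|/2$ for $j\ne l$. It follows that

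$$|y_i-y_l'|\le2L^38^n\Delta^{-2}\varepsilon=\varepsilon^{1-o(1)}.$$

So, for fixed $y'$, each $y_i$ is confined to $n$ arcs of length $\varepsilon^{1-o(1)}$. This proves (6).

*Counting.* For (a), list the indices of the atoms, with the $n$ heaviest first. There are at most $L^{2n+1}=\varepsilon^{-\mathcal O(1)}$ lists. Round the remaining weights down to multiples of $\varepsilon$, which has at most $(2/\varepsilon)^{(1-\eta)n}$ outcomes. Fix a list and an outcome, and condition on all samples except the $n$ heavy ones. Let $c_k$ be $\int y^kdu$ minus the $k$-th moment of the remaining atoms with their rounded weights. Flatness forces the heavy samples into $\mathcal Y(c)$. By (6), the union bound is $\varepsilon^{(\eta-o(1))n}$.

For (b), put $T_0=\varepsilon^{-n/(2L)}$. The integer $T$, the heavy indices and all weights can be chosen in at most $T_0L^n(T_0+1)^L=\varepsilon^{-(1/2+o(1))n}$ ways. The same conditioning gives the union bound $\varepsilon^{(1/2-o(1))n}$. □

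**Theorem 1.** *Let $P$ be uniform on a circle of any fixed radius, and let $\sigma>0$ be fixed. For every $\eta>0$, w.h.p.*

$$(2-\eta)\frac L{\ln L}\le s\le\bar s\le(2+\eta)\frac L{\ln L},\qquad\frac{2-\eta}{\ln L}\le\mathrm{err}_0\le\frac{2+\eta}{\ln L}.$$

*In particular, $\mathbb E\,\mathrm{err}_0=(2+o(1))/\ln L$.*

*Proof.* It suffices to prove the bounds for small $\eta$, with $\mathcal O(\eta)$ in place of $\eta$.

For $n=\lceil(1+\eta)\Lambda/2\rceil$, the cap in Proposition 2(b) is an arc of length $(1+o(1))/(2n)$. By Proposition 2(c), w.h.p. such an arc is empty. Then

$$\max|g|\ge E\ge e^{-(1+\eta+o(1))L}.$$

If $g$ had $2(1+\eta)\lceil(1+2\eta)\Lambda\rceil$ or more zeros, Proposition 3 would give $\max|g|\le e^{-(1+2\eta-o(1))L}$, a contradiction. So $g$ has at most $(2+\mathcal O(\eta))\Lambda$ zeros on the circle, and this bounds $\bar s$.

By Propositions 4 and 2(a), w.h.p. $E\le e^{-(1-3\eta-o(1))L}$. For $n=\lfloor(1-4\eta)\Lambda\rfloor$, inequality (3) gives

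$$A_n\le e^{-(\eta/2-o(1))L}\le L^{-\eta n/3}.$$

So $\mu$ is flat with parameter $\eta/3$, and Proposition 5(a) yields $s>(2-\eta/3)n$.

Proposition 1 transfers the bounds to $\mathrm{err}_0$. The failure probability is $o(1/\ln L)$, so the claim on the expectation follows. □

Since $\rho_*\ge e^{-r^2/\sigma^2}$, the margin in this example can be arbitrarily close to one. Hence, for $d\ge2$, there is no bound $\mathbb E\,\mathrm{err}_0\le CL^{-c}$ with $C,c>0$ depending only on $d$, $\sigma$, the diameter of the support and a lower bound on the margin that is less than one.

### 3.3 Finite Runs of OneClassMaxMinOver

OMMO keeps a nonnegative integer counter for each sample, initially zero. Its weight vector $w_t$ is the corresponding combination of the $\phi(x_i)$, and $\mathcal X'(t)$ is the set of samples with a positive counter. An iteration adds 2 to the counter of a sample that minimises $\langle w_t,\phi(x_i)\rangle$. It subtracts 1 from the counter of a maximiser in $\mathcal X'(t)$, if that set is not empty.

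Let $\mu_t$ be the probability measure proportional to the counters after $t\ge1$ iterations. OMMO rejects $x$ if

$$g_t(x)=\int K(x,y)\,d\mu_t(y)-\min_i\int K(x_i,y)\,d\mu_t(y)<0 .$$

Its target error is $\mathrm{err}^{(t)}=P\{g_t<0\}$. Theorems 1 and 2 of [1] state that $w_t/\|w_t\|\to w_*$, and that $g=0$ on $\mathcal X'(t)$ for all large $t$.

**Theorem 2.** *In the setting of Theorem 1, the following holds w.h.p., however ties are broken.*

*(a) For all large $t$ we have $(2-\eta)\Lambda\le|\mathcal X'(t)|\le(2+\eta)\Lambda$. Moreover, $\mathrm{err}^{(t)}\to\mathrm{err}_0\ge(2-\eta)/\ln L$.*

*(b) For all $1\le t\le\exp(L/\ln^6L)$ we have $\mathrm{err}^{(t)}\le13/\ln^2L$.*

*Proof.* (a) Linear independence of the features gives $\mu_t\to\mu$. Hence $s\le|\mathcal X'(t)|\le\bar s$ for large $t$, and $g_t\to g$ uniformly. Since $g$ has finitely many zeros on the circle, $\mathrm{err}^{(t)}\to\mathrm{err}_0$.

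(b) Let $n=\lceil L/\ln^3L\rceil$, and suppose that $g_t$ has at least $6n$ zeros. Proposition 3, applied with $2n$ and $\eta=1/2$, gives $\max|g_t|\le L^{-(2-o(1))n}$. For $k\ge1$, the $k$-th Fourier coefficient of $g_t$ has modulus $\lambda_k|\int y^kd\mu_t|$. By (2), $\mu_t$ is therefore flat with parameter $1/2$. Its weights have a common denominator

$$T\le2t\le\exp\big(L/(4\ln^5L)\big)\le\varepsilon^{-n/(2L)}.$$

Proposition 5(b) excludes this for all such $t$ simultaneously.

So $\{g_t<0\}$ consists of fewer than $6n$ arcs, none of which contains a sample. A gap longer than $2/\Lambda$ exists with probability at most $L(1-2/\Lambda)^{L-1}=\mathcal O(1/L)$. Thus w.h.p. $\mathrm{err}^{(t)}\le12n/\Lambda\le13/\ln^2L$. □

## 4 Lowering the Threshold

Fix $d$, $\sigma$ and a closed ball $B_R\subset\mathbb R^d$ of radius $R$ about the origin. Let $\mathrm{Err}(L,\gamma)$ be the supremum of $\mathbb E\,\mathrm{err}_\gamma$ over all distributions on $B_R$. Constants in Theorems 3 and 4 depend only on $d$ and $R/\sigma$.

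### 4.1 Proof of the Upper Bound

By scaling we assume $\sigma=1$. Then $K\ge e^{-2R^2}$ on $B_R\times B_R$, so every solution has $\|z\|\ge e^{-R^2}$. Hence $g$ belongs to the family $\mathcal F$ of functions

$$F(x)=\int K(x,y)\,d\nu(y)-b,$$

where $\nu$ is a probability measure on $B_R$ and $e^{-2R^2}\le b\le1$.

**Proposition 6.** *There is a constant $C$ such that, for all $F\in\mathcal F$ and all integers $n\ge1$, the set $\{\phi(x):x\in B_R,\ F(x)=0\}$ lies within distance $C2^{-n}$ of a linear subspace of dimension at most $Cn^{d-1}$.*

*Proof.* We carry out Weierstrass division with uniform constants. The feature map

$$\phi(x)=\Big(e^{-\sum_jx_j^2/2}\,x^\beta/\sqrt{\beta!}\Big)_{\beta\in\mathbb N_0^d}$$

extends to a holomorphic map $\mathbb C^d\to\ell^2$. The members of $\mathcal F$ are entire. As a continuous image of the weakly compact set of pairs $(\nu,b)$, the family $\mathcal F$ is compact under locally uniform convergence on $\mathbb C^d$. In this proof, subscripts of $x$ and $a$ denote coordinates, and $x=(x_1,x')$.

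Fix $F_0\in\mathcal F$ and $a\in B_R$. The function $F_0(\cdot,a')$ tends to $-b\neq0$ along the real axis, so its zeros are isolated. Choose $r\in(0,1)$ such that it has no zero on $|x_1-a_1|=r$, and let $q$ be the number of zeros inside, with multiplicity. By Rouché's theorem there are a neighbourhood $U$ of $F_0$ and a number $r'\in(0,1)$ such that $F(\cdot,x')$ also has no zero on this circle and $q$ zeros inside, for all $F\in U$ and all $x'$ in the complex polydisc of radius $r'$ about $a'$.

Let $W(\cdot,x')$ be the monic polynomial with these $q$ zeros. Its coefficients are holomorphic in $x'$, because the power sums of the zeros are contour integrals. On $|\zeta-a_1|=2$ we have $|W(\zeta,x')|\ge1$.

Let $V$ be the real box given by $|x_1-a_1|<r$ and $\|x'-a'\|_\infty<r'/2$. If $x\in V$ and $F(x)=0$, then $W(x)=0$, and Cauchy's formula gives

$$\phi(x)=\frac1{2\pi\mathrm i}\oint_{|\zeta-a_1|=2}\frac{\phi(\zeta,x')}{W(\zeta,x')}\cdot\frac{W(\zeta,x')-W(x_1,x')}{\zeta-x_1}\,d\zeta .$$

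The last fraction is a polynomial in $x_1-a_1$ of degree less than $q$, with coefficients bounded in terms of $q$. So at these points

$$\phi(x)=\sum_{j<q}(x_1-a_1)^j\,\psi_j(x'),$$

where the $\ell^2$-valued functions $\psi_j$ are holomorphic on the polydisc and bounded there uniformly for $F\in U$.

Truncate their Taylor series at $a'$ to degree less than $n$ in each of the $d-1$ variables. By Cauchy's estimates, the error on $V$ is $\mathcal O(2^{-n})$. For $d=1$ there is nothing to truncate. The real parts of the $qn^{d-1}$ retained coefficients span a suitable subspace for the zeros in $V$.

Finitely many of the sets $U\times V$ cover $\mathcal F\times B_R$. For a given $F$, take the sum of the subspaces over those members of the cover with $F\in U$. □

**Theorem 3.** *For all $d\ge1$, $L\ge1$ and $0<\gamma\le1/2$,*

$$\mathrm{Err}(L,\gamma)\le C\,\frac{\ln^{d-1}(1/\gamma)}{L}.$$

*For $d=1$ we also have $\mathrm{Err}(L,0)\le C/L$.*

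*Proof.* Consider $L+1$ points of $B_R$ with solution $z$, and put $\tau=\gamma e^{-R^2}/2$. Apply Proposition 6 to $g$, with $n=\mathcal O(\ln(1/\gamma))$ so large that the distance is at most $\tau/2$. Project the features of the points with $\alpha_i>0$ orthogonally onto the subspace. By Carathéodory's theorem, the projection of $z$ is a convex combination of such projections over an index set $S$ of size $\mathcal O(n^{d-1})$.

Let $z'$ be the same combination of the features themselves. Then $\|z'-z\|\le\tau$. Since $g(x_i)=0$ for $i\in S$, we have $\langle z,z'-z\rangle=0$, and hence $\|z'\|^2\le\|z\|^2+\tau^2$.

Now leave out a point $x_i$ with $i\notin S$, and let $\tilde z$ be the new solution. The point $z'$ is still feasible, and $\langle z,\tilde z-z\rangle\ge0$. Therefore

$$\|\tilde z-z\|^2\le\|\tilde z\|^2-\|z\|^2\le\tau^2 .$$

It follows that

$$\langle\tilde z,\phi(x_i)\rangle-\|\tilde z\|^2\ge g(x_i)-\tau-\tau^2\ge-2\tau\ge-\gamma\|\tilde z\| .$$

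So $x_i$ is accepted with tolerance $\gamma$. At most $|S|$ of the points are thus rejected when they are left out, and exchangeability gives $\mathbb E\,\mathrm{err}_\gamma\le\mathcal O(n^{d-1})/(L+1)$. For $d=1$, let $\gamma\downarrow0$ and use monotone convergence. □

### 4.2 Proof of the Lower Bound

We use two published results.

- There is $c_d>0$ such that a finite subset of the unit sphere carries a quadrature of degree $m$ whenever every point of the sphere is within distance $c_d/m$ of it [12].
- There is an absolute constant $C$ such that $\max|p|\le(C/|A|)^{2n}\sup_A|p|$ for every trigonometric polynomial $p$ of degree at most $n$ and every set $A\subseteq\mathbb R/\mathbb Z$ of positive measure [19].

**Proposition 7.** *Let $P$ be uniform on a fixed sphere in $\mathbb R^d$, $d\ge2$, and put $D=\Lambda^{1/(d-1)}$. There are $c,C>0$ such that w.h.p. $E\le e^{-cD}$ and*

$$\mathrm{err}_\gamma\ge c/\ln L\qquad\text{for all }\ 0\le\gamma\le e^{-CD\ln D}.$$

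*Proof.* Cover the sphere by $\mathcal O(\Lambda)$ caps of measure $3/\Lambda$. W.h.p. each of them contains a sample. The samples then carry a quadrature of a degree $m$ of order $D$, and $E\le e^{-m\ln m+\mathcal O(m)}$.

For $k=\lfloor m/4\rfloor$, inequality (3) gives $A_{2k}^2\le m^{-(1/2-o(1))m}$. Every $q\in\Pi_k$ with $\|q\|_2=1$ therefore satisfies

$$\int q^2d\mu\ge1-A_{2k}\dim\Pi_k>0 .$$

So no nonzero $q\in\Pi_k$ vanishes on all atoms of $\mu$. Hence $s\ge\dim\Pi_k$, which is of order $\Lambda$. By Proposition 1, w.h.p. $\mathrm{err}_0\ge2c/\ln L$ for some $c>0$.

It remains to show that the tolerance removes little of this error. Propositions 2(b) and 2(c) give $E\ge e^{-\mathcal O(D\ln D)}$ w.h.p. Choose $n=\lceil C_1D\rceil$ with a constant $C_1$ so large that $E\ge n^{-n/4}$. Let $\tilde g$ be the projection of $g$ onto $\Pi_n$. Its mean is $-E$, so $\max|\tilde g|\ge n^{-n/4}$. By (2), $|g-\tilde g|\le n^{-n/2}$ for large $L$. Thus

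$$\{|g|\le n^{-n/2}\}\subseteq\{|\tilde g|\le2n^{-n/4}\max|\tilde g|\}.$$

On each great circle through a fixed maximiser of $|\tilde g|$, the function $\tilde g$ is a trigonometric polynomial of degree at most $n$. By [19], the set on the right meets this circle in measure $\mathcal O(n^{-1/8})$. Integrating in polar coordinates about the maximiser gives the same bound for its $u$-measure. Since $\rho_*\le1$, for $\gamma\le n^{-n/2}$ we obtain

$$\mathrm{err}_\gamma\ge\mathrm{err}_0-\mathcal O(n^{-1/8})\ge c/\ln L .\qquad\square$$

**Theorem 4.** *Let $d\ge2$. There are $c,\gamma_0,L_0>0$ such that, for $L\ge L_0$ and $0<\gamma\le\gamma_0$,*

$$\mathrm{Err}(L,\gamma)\ge c\,\min\left\{\frac1L\left(\frac{\ln(1/\gamma)}{\ln\ln(1/\gamma)}\right)^{d-1},\ \frac1{\ln L}\right\}.$$

*Proof.* Put $\ell=\ln(1/\gamma)$, $Q=(\ell/\ln\ell)^{d-1}$ and $L_1=\min\{L,\,c'Q\ln Q\}$, where $c'>0$ is a small constant. Let $P$ spread mass $L_1/L$ uniformly over the sphere of radius $\min\{R,\sigma/2\}$ about the origin, and place the remaining mass at the origin. By the choice of $L_0$ and $\gamma_0$, we may assume that $L_1$ and $Q$ are large.

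With probability at least $1/2$, the number $L'$ of samples on the sphere lies in $[L_1/2,2L_1]$. Condition on such a value. Then $L'/\ln L'\le2c'Q$, so the corresponding value of $D$ is at most $(2c')^{1/(d-1)}\ell/\ln\ell$. For small $c'$ this gives $CD\ln D\le\ell$, and Proposition 7 applies to these $L'$ samples with our $\gamma$.

Their solution accepts the origin. Indeed, $\kappa\le1/4$ and $\lambda_0\le e^{-\kappa}\cosh\kappa\le e^{-\kappa+\kappa^2/2}$. So, for large $L'$,

$$g(0)=e^{-\kappa/2}-\lambda_0-E>0 .$$

The samples at the origin therefore do not change the solution. With probability at least $1/4$, the error $\mathrm{err}_\gamma$ is thus at least a constant times $L_1/(L\ln L_1)$. Finally, $L_1/\ln L_1$ is at least a constant times $\min\{Q,\Lambda\}$. □

If $\ln(1/\gamma)\le L^{1/(d-1)}$, then $Q=\mathcal O(\Lambda)$. In this range, Theorems 3 and 4 differ by a factor of order $(\ln\ln(1/\gamma))^{d-1}$.

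## 5 Conclusions

For bounded data on the line, the hard-margin one-class SVM with a fixed Gaussian kernel has expected target error $\mathcal O(1/L)$. In the plane, the error can be $(2+o(1))/\ln L$. The sparsity guarantee of OMMO therefore cannot be strengthened to $L^{1-c}$ stored samples, and its convergence guarantee cannot be turned into a polynomial bound on the limiting target error. On the circle, stopping early gives a smaller target error than running to convergence.

The example concerns the exact threshold and a distribution concentrated on a curve. The rejected points miss the threshold by exponentially small amounts, since $|g|\le E+\sqrt E$ on the circle. Theorem 3 shows that very small violations are a necessary feature of such examples. For bounded data in fixed dimension, the tolerance $\gamma=1/L$ already gives expected error $\mathcal O(\ln^{d-1}L/L)$.

Two questions remain open. We have not shown that $1/\ln L$ is the worst rate over all bounded distributions when $\gamma=0$ and $d\ge2$. We have also not closed the double-logarithmic gap between Theorems 3 and 4. In addition, the constant in Theorem 3 comes from a compactness argument and is not explicit.
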